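# Hiding Statistical Inputs for All Time with Noise of Finite Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether noise that is independent of the data can hide the input distribution of a linear system from an eavesdropper who observes the output forever. The existing design treats Gaussian inputs, and its noise power grows linearly with the horizon. We show that finite power suffices, without any parametric assumption. For every stable system, the class of all i.i.d. inputs with bounded $p$-th central moment can be protected if and only if $p>d+2$, where $d$ is the number of input directions that affect the output. We also determine the least noise power for $(\varepsilon,\delta)$-differential privacy under Wasserstein adjacency, up to constant factors. Finally, we construct one stationary noise that makes all processes with suitably decaying cumulants mutually indistinguishable. It hides the input distribution, its temporal dependence and the system matrices at once.

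## I. Introduction

Sensors in buildings and power networks report for years. The sensitive quantity is often a persistent statistical feature of the input, such as the occupancy of a room. Time then favors the eavesdropper, because every new sample carries information about the same secret.

The simplest protection is to add noise that is independent of the data. It causes no delay, needs no knowledge of the secret, and can be injected physically when the eavesdropper owns the sensor. White noise, however, is averaged out. A random offset hides the mean but leaves the variance exposed, and a random variance leaves infinitely many other features exposed. This paper determines when all of them can be hidden with finite power, and at what cost.

### A. Literature Review

Differential privacy [2] for deterministic signals in dynamical systems was developed in [3], [4]. Privacy of a probability distribution is formalized in [5], [6]. The closest work is that of Liu, Kawano and Cao [1]. They define adjacency of Gaussian input distributions by the Wasserstein distance and give a sufficient noise level for $(0,\delta)$-differential privacy on a finite horizon. They pose the general noise design problem and name the privacy of system parameters as future work.

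Nekouei et al. [7] observe that i.i.d. noise cannot hide a statistical parameter in the long run. They use instead a nonlinear filter that is given the parameter, which ranges over a finite set. A randomly selected kernel is used in [8], and quantization of the parameter in [9]. To our knowledge, it was not known whether additive noise of finite power can protect a nonparametric class on an infinite horizon.

We use several known ideas. Drawing a random parameter once and keeping it goes back to [7], [8]. The truncated Laplace distribution and the iteration behind its lower bound are from [10]. That different characteristic functions can agree on an interval is classical [11, Ch. XV]. Signed Lévy measures appear in the theory of quasi-infinitely divisible laws [12], and positivity is restored by convolution in [13]. Cumulant conditions of the kind used here are standard [14], [15].

### B. Contribution

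Our noise first erases the characteristic function of the signal outside a neighborhood of the origin. Inside that neighborhood, the signal looks exactly like a superposition of Poisson pulse trains whose rates may be negative. We mask these rates by adding real pulse trains with random positive rates. This yields three results.

1. A sharp moment threshold, $p>d+2$, for privacy with finite power, valid for every stable linear system.
2. The optimal noise power above the threshold, with matching bounds in the adjacency radius, $\varepsilon$ and $\delta$. The lower bound covers every noise process independent of the data.
3. A noise of optimal order that also hides temporal dependence and the system itself.

### C. Organization

Section II formulates the problem. Section III states two lemmas and the main results. Section IV evaluates a design for a building model, and Section V concludes. The longer proofs are in the Appendices.

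### D. Notation

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms and for their induced matrix norms. We set $\langle x\rangle=1+|x|$, and $\mathbb B(z,r)$ is a closed ball. For a probability measure $\nu$, $\hat\nu$ is its characteristic function and $m_2(\nu)=\int|z|^2d\nu$. Convolution is denoted by $*$ and the 2-Wasserstein distance by $\mathcal W_2$.

The characteristic functional of a process $y$ is $\Phi_y(\omega)=\mathbb E\,e^{i(\omega,y)}$, where $\omega$ is a finitely supported sequence and $(\omega,y)=\sum_t\omega(t)^\top y(t)$. The largest absolute entry of $\omega$ is $\|\omega\|_\infty$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the system and on $p$.

## II. Problem Formulation

### A. A Motivating Example

In the building model of [1], the $\mathrm{CO}_2$ level obeys
$$x(t+1)=0.9\,x(t)+u(t),$$
and the sensor reports $x(t)+v(t)$. With $N$ occupants, the inputs are i.i.d. with law $\mathcal N(20+N,\,0.1N)$. If $v$ is white noise of any variance, the time average of the reports converges to $10(20+N)$ and reveals $N$. Real emissions also need not be Gaussian, so the shape of their distribution may reveal more.

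### B. System Description

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\tag{1}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^q$, and $A$ is Schur stable. The inputs are i.i.d. with a private law $P$. The initial state is independent of them and has a public law with finite second moment.

Let $G_0=D$ and $G_l=CA^{l-1}B$ for $l\ge1$, and define
$$G_{\rm dc}=\sum_{l\ge0}G_l,\qquad M=\begin{bmatrix}G_0^\top&\cdots&G_n^\top\end{bmatrix}^\top,\qquad d=\operatorname{rank}M.$$
By the Cayley–Hamilton theorem, $\ker M$ consists of the input directions that never affect the output. We assume $d\ge1$.

The mechanism releases
$$y_v(t)=y(t)+v(t),\qquad t\ge0.\tag{2}$$
The noise $v$ may be any process independent of $(x(0),u)$. Its law is public and does not depend on $P$. Its power is
$$\operatorname{Pow}(v)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|v(t)|^2 .$$

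### C. Definition of Differential Privacy

Random elements $X,X'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\mathbb P(X\in E)\le e^\varepsilon\mathbb P(X'\in E)+\delta$ for every measurable $E$, and likewise with $X$ and $X'$ exchanged.

**Definition II.1.** Two laws $P,P'$ in a class $\mathcal P$ are *adjacent* if $\mathcal W_2(P,P')\le c$. The mechanism (2) is *$(\varepsilon,\delta)$-differentially private for all time* on $\mathcal P$ if adjacent laws give $(\varepsilon,\delta)$-indistinguishable sequences $(y_v(t))_{t\ge0}$.

This is equivalent to privacy on every finite horizon with the same $(\varepsilon,\delta)$. Our radius $c$ refers to one sample. It corresponds to the radius $c\sqrt{t+1}$ for the stacked inputs in [1].

For $2\le p<\infty$, let $\mathcal P_p$ be the class of all laws on $\mathbb R^m$ with $\mathbb E|u-\mathbb Eu|^p\le1$. The mean is unrestricted, and the bound $1$ fixes the unit of measurement.

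**Problem II.2.** Let $\operatorname{Pow}^*(\mathcal P)$ be the infimum of $\operatorname{Pow}(v)$ over all noises satisfying Definition II.1. When is it finite, and how large is it?

## III. Differential Privacy for All Time with Output Noise

Unless stated otherwise, $c\in(0,1]$, $\varepsilon\in[0,1]$ and $\delta\in(0,1/2]$. Put
$$\kappa=\frac1\varepsilon\log\Big(1+\frac{e^\varepsilon-1}{2\delta}\Big),$$
with $\kappa=1/(2\delta)$ when $\varepsilon=0$. Then $1\le\kappa\le1/\delta$. A *truncated Laplace* variable has density proportional to $e^{-\varepsilon|z|}$ on $[-\kappa,\kappa]$. Its variance is at most $\min\{\kappa^2,2/\varepsilon^2\}\lesssim(\varepsilon+\delta)^{-2}$.

Our noise is built from two kinds of processes. The first, $b$, has i.i.d. entries with density proportional to $\sin^4(z/4)/z^4$. Each entry has mean $0$ and variance $12$, and its characteristic function vanishes outside $[-1,1]$.

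The second is a pulse train. A *pulse* is a finitely supported $f:\mathbb Z\to\mathbb R^q$, and $\|f\|^2=\sum_t|f(t)|^2$. Its train with rate $r\ge0$ is $\sum_\tau(N_\tau-r)f(t-\tau)$, where the $N_\tau$ are i.i.d. Poisson with mean $r$. The train is stationary and centered, has power $r\|f\|^2$, and has characteristic functional $e^{r\Psi_f}$, where
$$\Psi_f(\omega)=\sum_{\tau\in\mathbb Z}\Big(e^{i(\omega,f(\cdot-\tau))}-1-i\big(\omega,f(\cdot-\tau)\big)\Big).$$

Take countably many pulses $f_a$ and positive scales $s_0,s_a$ with $\sum_as_a\|f_a\|^2<\infty$. Draw $\zeta_0\in\mathbb R^q$ and $\zeta_a\in\mathbb R$ once, with i.i.d. truncated Laplace entries. Then set
$$w(t)=b(t)+s_0\zeta_0+\sum_aw_a(t),\tag{3}$$
where $w_a$ is the train of $f_a$ with rate $s_a(\kappa+\zeta_a)$, and all terms are independent given $\zeta$. The series converges in $L^2$, $w$ is stationary, and
$$\mathbb E|w(t)-s_0\zeta_0|^2=12q+\kappa\sum_as_a\|f_a\|^2.\tag{4}$$

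The first lemma describes what this noise hides.

**Lemma III.1.** Let $y$ be independent of $w$, and suppose that
$$\Phi_y(\omega)=\exp\Big(i\mu^\top\sum_t\omega(t)+\sum_a\lambda_a\Psi_{f_a}(\omega)\Big)\quad\text{whenever }\|\omega\|_\infty\le1,\tag{5}$$
where the $\lambda_a$ are real, possibly negative, and $\sum_a|\lambda_a|\|f_a\|^2<\infty$. Let $y'$ satisfy the same assumptions with $\mu',\lambda'$. If
$$\frac{|\mu-\mu'|_1}{s_0}+\sum_a\frac{|\lambda_a-\lambda_a'|}{s_a}\le1,\tag{6}$$
then the entire processes $y+w$ and $y'+w$ are $(\varepsilon,\delta)$-indistinguishable.

*Proof.* See Appendix A. ∎

The second lemma describes what an eavesdropper learns under any noise. Let $Q_P$ be the steady-state law of the window $(y(t),\dots,y(t+n))$. It is the law of $\sum_{k\ge0}H_ku_k$ with $u_k$ i.i.d. from $P$, where the matrices $H_k$ decay geometrically and $H_n=M$.

**Lemma III.2.** Let $\varepsilon,\delta\ge0$. Suppose that (2) is $(\varepsilon,\delta)$-differentially private for all time on a class of laws with finite second moments, and that $\operatorname{Pow}(v)<\infty$. Then there is a random probability measure $R$ with
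$$\mathbb E\,m_2(R)\le(n+1)\operatorname{Pow}(v)$$
such that the random measures $Q_P*R$ and $Q_{P'}*R$ are $(\varepsilon,\delta)$-indistinguishable for all adjacent $P,P'$.

*Proof.* See Appendix B. ∎

The two lemmas lead to matching bounds. For $p>d+2$, define
$$\gamma=\frac{2(p-d-2)}p,\qquad\psi=\begin{cases}c^\gamma,&p\ne2d+4,\\ c\log(e/c),&p=2d+4.\end{cases}$$

**Theorem III.3.** Consider the system (1).

(a) If $2\le p\le d+2$, then $\operatorname{Pow}^*(\mathcal P_p)=\infty$ for every $c>0$, $\varepsilon\ge0$ and $\delta<1$.

(b) If $p>d+2$, then, uniformly in $c\in(0,1]$, $\varepsilon\in[0,1]$ and $\delta\in(0,1/2]$,
$$\operatorname{Pow}^*(\mathcal P_p)\asymp\frac{|G_{\rm dc}|^2c^2}{(\varepsilon+\delta)^2}+\kappa c+1+(\kappa\psi)^{2/(d+2+\gamma)}.\tag{7}$$
The upper bound is attained by passing a multiple of (3) through a copy of the system.

*Proof.* Appendix C proves the upper bound, and Appendix D proves the lower bounds. ∎

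Each term of (7) pays for a different attack. The first hides the mean and the second the variance. The third hides the zeros of the characteristic function. It persists as $c\to0$, so additive noise can never be small on $\mathcal P_p$. The fourth hides the positions of rare large inputs, and is absorbed by the others when $p>2d+4$.

The threshold has a simple explanation. An input may take a distant value $x$ with probability $|x|^{-p}$. The noise does not know $x$ and must imitate every such value, at a cost of order $\int_{|x|>1}|x|^{2-p}dx$ over $\mathbb R^d$.

For the Gaussian inputs of [1], only the first two terms remain.

**Corollary III.4.** For the class $\mathcal G$ of Gaussian laws whose covariance has trace at most $1$,
$$\operatorname{Pow}^*(\mathcal G)\asymp\frac{|G_{\rm dc}|^2c^2}{(\varepsilon+\delta)^2}+\kappa c.$$

*Proof.* Write the covariance as $\sum_a\lambda_ae_ae_a^\top$ in a fixed rank-one basis of the symmetric matrices. By the Cauchy–Schwarz inequality, adjacent laws have means and covariances within $O(c)$ of each other. Hence (6) holds with $s_0,s_a\asymp c$. Given $\zeta$, let $w(t)$ be i.i.d. with law $\mathcal N\big(s_0\zeta_0,\sum_as_a(\kappa+\zeta_a)e_ae_a^\top\big)$, and let $v$ be the response of the system to $w$. The conditional law of $u+w$ depends only on $\mu+s_0\zeta_0$ and the numbers $\lambda_a+s_a\zeta_a$, so the argument of Appendix A gives privacy. The power is bounded by (9) below. The lower bound is Step 2 of Appendix D. ∎

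We next let the dependence structure and the system be private as well.

**Definition III.5.** For $K>0$ and $\rho\in(0,1)$, let $\mathcal C(K,\rho)$ be the class of stationary processes with all moments finite whose joint cumulants satisfy, for every $k\ge1$,
$$\sum_{i_1,\dots,i_k}\ \sum_{\substack{t_1=0\\t_2,\dots,t_k\in\mathbb Z}}\frac{\big|\operatorname{cum}\big(y_{i_1}(t_1),\dots,y_{i_k}(t_k)\big)\big|}{\rho^{\,\max_lt_l-\min_lt_l}}\le k!\,K^k.\tag{8}$$

**Theorem III.6.** There is a stationary noise $v$, independent of the signal, with
$$\operatorname{Pow}(v)\lesssim K^2\big((\varepsilon+\delta)^{-2}+\kappa\big),$$
such that the entire processes $y+v$ and $y'+v$ are $(\varepsilon,\delta)$-indistinguishable for **every** pair of $\mathbb R^q$-valued $y,y'\in\mathcal C(K,\rho)$. No noise with this property has power of smaller order. The constants depend only on $q$ and $\rho$.

*Proof.* See Appendix E. ∎

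**Corollary III.7.** Fix $m,q$, bounds $\Gamma,u_{\max}>0$, and $0\le\rho_0<\rho<1$. Consider the steady-state outputs of all systems (1), of any order, with $\sum_l\rho^{-l}|G_l|_1\le\Gamma$. Let the input be either

- i.i.d. with $\mathbb E\,e^{|u(t)|/u_{\max}}\le2$; or
- a function, bounded in norm by $u_{\max}$, of a stationary Markov chain whose transition laws from any two states differ by at most $\rho_0$ in total variation.

One stationary noise of power $O((\varepsilon+\delta)^{-2}+\kappa)$ makes any two such outputs $(\varepsilon,\delta)$-indistinguishable for all time. The constant depends only on the fixed quantities.

*Proof.* See Appendix F. ∎

**Remark III.8.** Three restrictions cannot be removed.

- The noise must be non-ergodic. For stationary ergodic $v$, the measure $R$ constructed in Lemma III.2 is deterministic, and $m_2(Q_P*R)$ reveals the scale of a centered input.
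- We need $\delta>0$, even for Gaussian inputs. See Step 2 of Appendix D.
- Some decay of dependence is needed in Theorem III.6. The spectral measure of a stationary noise has only countably many atoms, so averaging detects a sinusoid of any other frequency.

## IV. Numerical Example

For the building of Section II-A, we have $d=1$, $G_{\rm dc}=10$ and $\sum_lG_l^2=1/0.19$. Take $\varepsilon=0$ and $\delta=0.1$, so that $\kappa=5$. One additional occupant changes the input mean by $1$ and its variance by $0.1$. Thus (6) holds with $s_0=1.04$ and $s_1=2.6$.

Following Corollary III.4, draw $\zeta_0,\zeta_1$ uniformly from $[-5,5]$, and set $v(t+1)=0.9v(t)+w(t)$ with $w(t)\sim\mathcal N(1.04\zeta_0,\,2.6(5+\zeta_1))$. Then
$$\operatorname{Pow}(v)=100\cdot1.04^2\cdot\frac{25}3+\frac{13}{0.19}\approx970.$$
A root-mean-square level of about $31$ therefore protects every pair of consecutive occupancy levels forever.

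For large $t$, the white-noise condition of [1, Sec. III] asks for a variance of about $5000(t+1)$. For one day of samples taken each minute, this is a root-mean-square level of about $2700$.

Without the Gaussian assumption, Theorem III.3 shows that a bound on the fourth central moment of the emissions is enough for finite power. A bound on the third absolute central moment is not.

## V. Conclusion

Additive noise of finite power can hide a nonparametric statistical input forever. We found the exact moment threshold and the optimal order of the power for every stable linear system, and extended the construction to dependent inputs and private system matrices. The lower bounds concern noise independent of the data. They do not restrict filters that read and transform the signal. The exact constants in (7) remain open.

## Appendix A: Proof of Lemma III.1

Given $\zeta$, the characteristic functional of $y+w$ is
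$$\Phi_b(\omega)\exp\Big(i(\mu+s_0\zeta_0)^\top\sum_t\omega(t)+\sum_a\big(\lambda_a+s_a(\kappa+\zeta_a)\big)\Psi_{f_a}(\omega)\Big).$$
The series converges because $|\Psi_f(\omega)|\le\frac12\|f\|^2(\sum_t|\omega(t)|)^2$. The formula holds for **all** $\omega$. It follows from (5) if $\|\omega\|_\infty\le1$, and otherwise both sides vanish because $\Phi_b(\omega)=0$.

Put $h_0=(\mu-\mu')/s_0$ and $h_a=(\lambda_a-\lambda'_a)/s_a$, so that $|h|_1\le1$. Let $\mathcal K$ be the set of sequences with all entries in $[-\kappa,\kappa]$. Fix an event $E$, and let $F(\zeta)$ and $F'(\zeta)$ be the conditional probabilities that $y+w$ and $y'+w$ lie in $E$. Characteristic functionals determine laws, so $F(\zeta)=F'(\zeta+h)$ whenever $\zeta,\zeta+h\in\mathcal K$.

A shift of size $\eta\le1$ moves one truncated Laplace variable out of its support with probability
$$\frac{e^{\varepsilon\eta}-1}{2(e^{\varepsilon\kappa}-1)}\le\eta\delta,$$
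with the limiting interpretation at $\varepsilon=0$. Hence $\mathbb P(\zeta+h\notin\mathcal K)\le\delta$. Inside the support, the shift multiplies the density by at most $e^{\varepsilon\eta}$. Thus the law of $\zeta+h$, restricted to $\mathcal K$, is at most $e^\varepsilon$ times the law of $\zeta$. This holds first on cylinder sets and then, by the monotone class theorem, on all measurable sets. Therefore
$$\mathbb EF(\zeta)\le\delta+\mathbb E\big[F'(\zeta+h);\ \zeta+h\in\mathcal K\big]\le\delta+e^\varepsilon\,\mathbb EF'(\zeta).$$
The reverse inequality follows by symmetry. ∎

## Appendix B: Proof of Lemma III.2

Let $Y(t)$ and $V(t)$ be the windows of $y$ and $v$ over $t,\dots,t+n$. Let $R_T$ be the empirical measure of $V(0),\dots,V(T-1)$. Then $\limsup_T\mathbb E\,m_2(R_T)\le(n+1)\operatorname{Pow}(v)$. Sublevel sets of $m_2$ are weakly compact, so a subsequence of $R_T$ converges in distribution to some $R$. The subsequence does not depend on $P$. Lower semicontinuity of $m_2$ gives the moment bound.

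Let $\nu_T$ be the empirical measure of $Y(t)+V(t)$, $t<T$. Fix a bounded Lipschitz function $f$ and condition on $v$. By stability, the following hold uniformly in $v$:

- The mean of $f(Y(t)+V(t))$ differs from $\int f(z+V(t))\,dQ_P(z)$ by an amount decaying geometrically in $t$.
- The covariance of the terms at times $t$ and $t+l$ decays geometrically in $l$. Indeed, $Y(t+l)$ is geometrically close in $L^1$ to a function of the inputs after time $t+n$.

Hence $\int f\,d\nu_T-\int f\,d(Q_P*R_T)\to0$ in $L^2$. Countably many such $f$ generate the weak topology, so $\nu_T\to Q_P*R$ in distribution along the subsequence.

Since $\nu_T$ is a function of the released sequence, adjacent laws satisfy $\mathbb EF(\nu_T)\le e^\varepsilon\mathbb EF(\nu'_T)+\delta$ for every continuous $F$ with values in $[0,1]$. This inequality passes to the limit. It extends to Borel indicators by approximation in $L^1$ of the sum of the two limit laws. ∎

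## Appendix C: Proof of the Upper Bound in Theorem III.3

Projecting the input onto $(\ker M)^\perp$ leaves the output unchanged and increases neither central moments nor $\mathcal W_2$. Laws on this subspace are also admissible inputs. Here and in Appendix D we may therefore assume that $m=d$ and $M$ is injective.

We construct an input noise $\tilde w$ and let $v$ be the zero-state response to it. Then $y_v$ is the response to $u+\tilde w$, so it suffices to make $u+\tilde w$ private. If, given $\zeta$, the $\tilde w(t)$ are i.i.d. with mean $\bar w$, then
$$\operatorname{Pow}(v)\le|G_{\rm dc}|^2\,\mathbb E|\bar w|^2+\Big(\sum_l|G_l|^2\Big)\mathbb E|\tilde w(0)-\bar w|^2.\tag{9}$$
We apply Lemma III.1 to $u/L$ and take $\tilde w=Lw$, with $L\ge1$ chosen below.

*Step 1: moving to a lattice.* Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]^d$, and supported in $(-\pi,\pi)^d$. Then $k(x)=(2\pi)^{-d}\int\chi(\omega)e^{i\omega^\top x}d\omega$ is a real Schwartz function. Expanding $\chi(\omega)e^{i\omega^\top x}$ in a Fourier series gives
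$$e^{i\omega^\top x}=\sum_{j\in\mathbb Z^d}k(x-j)e^{i\omega^\top j},\qquad\omega\in[-1,1]^d.\tag{10}$$
Put $X=(u-\mathbb Eu)/L$, and define the sequences
$$\sigma(x)_j=k(x-j)-k(-j)-x^\top\nabla k(-j),\qquad a=\mathbb E\,\sigma(X).$$
Since $\mathbb EX=0$, we have $\sum_ja_je^{i\omega^\top j}=\mathbb Ee^{i\omega^\top X}-1$ on $[-1,1]^d$.

Let $W>0$ be a radial nondecreasing weight with $W(x+z)\le W(x)\langle z\rangle^p$. Write $\|a\|_W=\sum_jW(j)|a_j|$, and write $\|a\|_{(p)}$ when $W=\langle\cdot\rangle^p$. Then $\|a*a'\|_W\le\|a\|_W\|a'\|_{(p)}$.

Every derivative $\partial k$ of order at most two satisfies $\sum_jW(j)|\partial k(x-j)|\lesssim W(x)$. With $r=\max\{|x|,|x'|\}$, it follows that
$$\|\sigma(x)-\sigma(x')\|_W\lesssim W(0)\,r|x-x'|+\mathbf 1_{r>1}W(r)\min\{1,|x-x'|\}.\tag{11}$$
For $r\le1$, this uses $\nabla\sigma(0)=0$ and the bound on second derivatives. For $r>1$, bound the difference of the two translates of $k$ by their sizes or by their first derivatives, and bound the linear term separately. The constant in (11) does not depend on $W$.

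*Step 2: signed rates.* Taking $x'=0$ in (11) gives $\|a\|_{(p)}\lesssim\mathbb E(|X|^2+|X|^p)\lesssim L^{-2}$. Hence $\|a\|_{(p)}\le1/2$ once $L$ is at least a constant $L_0$, and
$$\lambda=\sum_{l\ge1}\frac{(-1)^{l+1}}l\,a^{*l}$$
converges in $\|\cdot\|_{(p)}$. On $[-1,1]^d$ we have $\sum_j\lambda_je^{i\omega^\top j}=\log\mathbb Ee^{i\omega^\top X}$. The value and gradient at $0$ give $\sum_j\lambda_j=0$ and $\sum_jj\lambda_j=0$. Thus $u/L$ satisfies (5) with $\mu=\mathbb Eu/L$ and the pulses $f_j(t)=j\mathbf 1_{t=0}$, $j\ne0$.

For two input laws, telescoping $a^{*l}-a'^{*l}$ gives
$$\|\lambda-\lambda'\|_W\le2\|a-a'\|_W.\tag{12}$$

*Step 3: sensitivity.* Define
$$s(x)=\frac c{L^2}\langle x\rangle^{-p}+\min\Big\{\frac cL\big(L\langle x\rangle\big)^{-p/2},\ \big(L\langle x\rangle\big)^{-p}\Big\}.$$
The weight $W=1/s$ satisfies the assumptions of Step 1. Moreover, $W(0)\le L^2/c$, and for $r>1$,
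$$W(r)\lesssim\frac Lc(Lr)^{p/2}+(Lr)^p.$$

Centering does not increase $\mathcal W_2$, so adjacent laws have a coupling with $\mathbb E|X-X'|^2\le c^2/L^2$. For $r=\max\{|X|,|X'|\}$ we have $\mathbb E(Lr)^2\le2$ and $\mathbb E(Lr)^p\le2$. By (11) and the Cauchy–Schwarz inequality,
$$\|a-a'\|_W\lesssim\frac Lc\,\mathbb E\Big[\big(Lr+(Lr)^{p/2}\big)|X-X'|\Big]+\mathbb E(Lr)^p\lesssim1.$$
By (12), condition (6) holds with $s_0=2\sqrt d\,c/L$ and with $s_j$, $j\neq0$, a large constant multiple of $s(j)$. The mechanism is therefore private for all time.

*Step 4: power.* Since $p>d+2$, equations (4) and (9) give
$$\operatorname{Pow}(v)\lesssim\frac{|G_{\rm dc}|^2c^2}{(\varepsilon+\delta)^2}+L^2+\kappa c+\kappa I,$$
where comparison of the lattice sum with an integral gives
$$I=L^{-d}\int_{|z|\ge L/2}|z|^2\min\Big\{\frac cL|z|^{-p/2},\,|z|^{-p}\Big\}dz.$$
The two terms of the minimum agree at $|z|=J_*:=(L/c)^{2/p}$. There are three cases.

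- If $p<2d+4$, then $I\lesssim L^{-d}J_*^{d+2-p}=\psi L^{-d-\gamma}$.
- If $p=2d+4$, then $I\lesssim cL^{-d-1}\log(e+J_*/L)\lesssim\psi L^{-d-\gamma}$.
- If $p>2d+4$, then $I\lesssim cL^{1-p/2}\le c$.

Choosing $L=L_0+(\kappa\psi)^{1/(d+2+\gamma)}$ proves the upper bound. ∎

## Appendix D: Proof of the Lower Bounds in Theorem III.3

Let $v$ be a private noise of finite power, and let $R$ be given by Lemma III.2. We use the following fact.

**Lemma D.1.** Let $S,S'$ be $(\varepsilon,\delta)$-indistinguishable variables in $[0,\infty]$ with $S'\ge S+\Delta$ almost surely, where $\Delta>0$. Then $\mathbb P(S\ge\kappa\Delta/2)\ge1/2$.

*Proof.* We have
$$\mathbb P(S<l\Delta)\le e^\varepsilon\mathbb P(S'<l\Delta)+\delta\le e^\varepsilon\mathbb P(S<(l-1)\Delta)+\delta.$$
By induction, $\mathbb P(S<l\Delta)\le\delta\sum_{j=0}^{l-1}e^{j\varepsilon}$. This is at most $1/2$ for $l=\lfloor\kappa\rfloor\ge\kappa/2$. ∎

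For $\alpha\in(0,1]$, an *$\alpha$-spike* is a variable that takes each of the values $\pm1$ with probability $\alpha/2$ and is zero otherwise.

*Step 1: part (a).* We may assume $c\le1$. Choose $L\ge1$ such that $R(\mathbb B(0,L))\ge1/2$ with probability at least $(1+\delta)/2$. For large $|x|$, put $\alpha=c^2|x|^{-p}$, and let $P'$ be the law of $\xi x$, where $\xi$ is an $\alpha$-spike. Then $P'\in\mathcal P_p$, and $P'$ is adjacent to the point mass at $0$.

The measure $Q_{P'}$ is the law of $\sum_k\xi_kH_kx$. The term $k=n$ equals $Mx$ with probability $\alpha/2$. The sum of the other terms is independent of it and has expected norm $O(\alpha|x|)$, which tends to $0$. So $Q_{P'}(\mathbb B(Mx,L))\ge\alpha/4$ for large $|x|$. Consequently,
$$(Q_{P'}*R)(\mathbb B(Mx,2L))\ge\alpha/8$$
with probability at least $(1+\delta)/2$.

By indistinguishability, $R(\mathbb B(Mx,2L))\ge\alpha/8$ with probability at least $e^{-\varepsilon}(1-\delta)/2$. Let $x$ range over the distant points of a lattice in $\mathbb R^d$ coarse enough that these balls are disjoint. Then $\mathbb E\,m_2(R)$ is at least a positive multiple of $\sum_x|x|^{2-p}$. This sum diverges for $p\le d+2$, a contradiction.

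*Step 2: the mean and the variance.* Fix a unit vector $x_*$, and let $\xi$ be a uniform sign or a standard Gaussian. Compare the inputs $(1-c)\xi x_*$ and $\xi x_*$. For centered $P$ we have $m_2(Q_P*R)=m_2(Q_P)+m_2(R)$. Hence $m_2(R)$ and $m_2(R)+\Delta$ are indistinguishable for some $\Delta\ge c|Mx_*|^2$. Lemma D.1 gives
$$\operatorname{Pow}(v)\gtrsim\kappa c.\tag{13}$$
We use the sign for $\mathcal P_p$ and the Gaussian for $\mathcal G$. If $\delta=0$, the induction in Lemma D.1 forces $m_2(R)=\infty$, as claimed in Remark III.8.

Next suppose $G_{\rm dc}\neq0$. Compare the constant inputs $0$ and $cx$, where $|x|=1$ and $|G_{\rm dc}x|=|G_{\rm dc}|$. A component $Z$ of the mean of $R$ is then indistinguishable from $Z+\Delta$, where now $\Delta=c|G_{\rm dc}|$. Their total variation distance is at most $\varepsilon+\delta$, so every interval $(z,z+\Delta]$ has $Z$-probability at most $\varepsilon+\delta$. If $\varepsilon+\delta\le1/4$, this gives $\mathbb EZ^2\gtrsim\Delta^2/(\varepsilon+\delta)^2$. Otherwise, the first term of (7) is covered by (13).

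*Step 3: the constant term.* Let $P_a$ be uniform on $\{\pm ax_*\}$, and fix $\omega$ with $\omega^\top Mx_*=\pi/2$. Then
$$\hat Q_{P_a}(\omega)=\prod_k\cos\big(a\,\omega^\top H_kx_*\big).$$
This product vanishes at $a=1$ and at only countably many other $a$. Choose $a\in(1-c,1)$ where it is nonzero.

Under $P_1$, the characteristic function of the observed measure vanishes at $\omega$ surely. Under $P_a$, it vanishes there only if $\hat R(\omega)=0$. Thus $\hat R(\omega)=0$ with probability at least $1-\delta$. On that event,
$$1=\int(1-\cos\omega^\top z)\,dR(z)\le|\omega|^2m_2(R)/2.$$
Hence $\operatorname{Pow}(v)\gtrsim1$.

*Step 4: a test for rare large inputs.* If $p>2d+4$, then $\gamma>1$ and the last term of (7) is at most $1+\kappa c$. Assume from now on that $d+2<p\le2d+4$.

Choose a ball $U$ of positive radius inside the unit ball, and $\beta\in(0,1]$, such that for all $x\in U$,
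$$|Mx|\ge\beta,\qquad|\pm H_kx-Mx|\ge\beta\ \text{ whenever }\pm H_k\ne M.$$
This is possible because $H_k\to0$, so only finitely many proper subspaces must be avoided.

We choose a small constant $\theta$ and then large constants $C_0,C_1$. Put $L^2=C_0(1+\operatorname{Pow}(v))$ and $J_*=(L/c)^{2/p}$. For a scale $J$, set
$$\alpha=J^{-p},\qquad h=\beta cJ^{p/2}=\beta L(J/J_*)^{p/2}.$$
Call $J$ *admissible* if $C_1L\le J\le J_*$ and $\kappa h\ge C_1L$. In that case $h\le L$.

Fix an admissible $J$ and $x\in JU$, and put $\eta=h/|Mx|\le L/(\beta J)$. Let $P_a$ now be the law of $a\xi x$, where $\xi$ is an $\alpha$-spike. The laws $P_{1-\eta}$ and $P_1$ lie in $\mathcal P_p$. They are adjacent because $\eta|x|\sqrt\alpha\le c$. The measure $Q_{P_a}$ is the law of $aZ$, where $Z=\sum_k\xi_kH_kx$ and $\mathbb E|Z|^2\lesssim1$.

Let $e_x=Mx/|Mx|$. Let $\varphi(z)$ be $3+e_x^\top z$ times a fixed smooth nonnegative cutoff that equals $1$ on $\mathbb B(0,2)$ and vanishes outside $\mathbb B(0,3)$. Then $\varphi\ge0$. For a fixed realization of $R$, define
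$$g(z)=\int\varphi\Big(\frac{z+z'-Mx}L\Big)dR(z'),\qquad F(a)=\mathbb E_Z\,g(aZ).$$
The derivatives of $g$ of order $j\le2$ are $O(L^{-j})$.

Suppose that $m_2(R)\le\theta L^2$. Chebyshev's inequality gives
$$e_x^\top\nabla g(z)\ge\frac1{2L}\quad\text{if }|z-Mx|\le L,\tag{14}$$
$$|\nabla g(z)|\lesssim\frac L{J^2}\quad\text{if }|z-Mx|\ge\frac{\beta J}2.\tag{15}$$
In $F'(a)=\sum_k\mathbb E[\xi_k(H_kx)^\top\nabla g(aZ)]$, condition the $k$-th term on $\xi_k$. The rest of $Z$ has expected norm $O(\alpha J)$. Hence, for $0\le a\le1$,
$$F'(a)=\frac\alpha2\sum_{k,\pm}(\pm H_kx)^\top\nabla g(\pm aH_kx)+O\Big(\frac{\alpha^2J^2}{L^2}\Big).\tag{16}$$

For $a\in[1-\eta,1]$, apply (14) to the terms with $\pm H_k=M$, of which there is at least one. Apply (15) to the others. For large $C_1$, this gives
$$F'(a)\ge\frac{\alpha|Mx|}{4L}-O\Big(\frac{\alpha L}J+\frac{\alpha^2J^2}{L^2}\Big)\ge\frac{\alpha|Mx|}{8L}.$$

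We also integrate (16) from $0$ to $1-\eta$. Each of the finitely many terms with $|H_k|>\beta/2$ contributes $O(\alpha)$, since $g$ is bounded. By (15), the other terms contribute $O(\alpha)$ in total. The error term is $O(\alpha)$ because $\alpha J^2\le1$. We have shown that
$$F(1)-F(1-\eta)\ge\Delta:=\frac{\alpha h}{8L},\qquad F(1-\eta)\le g(0)+O(\alpha).\tag{17}$$

For an observed measure $\nu$, let $\mathsf S(\nu)=\int\varphi((z-Mx)/L)\,d\nu(z)$ if $m_2(\nu)\le\theta L^2$, and $\mathsf S(\nu)=\infty$ otherwise. Put $S=\mathsf S(Q_{P_{1-\eta}}*R)$ and $S'=\mathsf S(Q_{P_1}*R)$. These variables are indistinguishable.

The second moment of $Q_{P_a}*R$ increases with $a$. So if $S'<\infty$, then $m_2(R)\le\theta L^2$, $S=F(1-\eta)$ and $S'=F(1)$. By (17), $S'\ge S+\Delta$ holds **surely**. For large $C_0$, Markov's inequality also gives $\mathbb P(S'<\infty)\ge3/4$.

Lemma D.1 and (17) now show that, with probability at least $1/4$,
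$$g(0)\ge\kappa\Delta/2-O(\alpha)\ge\kappa\Delta/4.$$
The last inequality uses $\kappa h\ge C_1L$. Therefore $\mathbb E\,R(\mathbb B(Mx,3L))\gtrsim\kappa\Delta$.

*Step 5: summing over positions.* There are $\gtrsim(J/L)^d$ points $x\in JU$ for which these balls are disjoint, and the balls lie in a shell $|z|\asymp J$. For admissible $J$, this shell thus contributes at least a constant multiple of
$$(J/L)^dJ^2\kappa\Delta\asymp\kappa cL^{-d-1}J^{d+2-p/2}\tag{18}$$
to $\mathbb E\,m_2(R)$.

Put $\Lambda=\kappa\psi/L^{d+2+\gamma}$ and $\ell=\psi/c^\gamma$. We show that $\Lambda\lesssim1$. At $J=J_*$, the right side of (18) equals
$$\kappa c^2(J_*/L)^{d+2}=\Lambda L^2/\ell.$$
Since $L\ge1$, and $L^2\gtrsim\kappa c$ by (13), we have
$$\kappa\ge\Lambda/\psi,\qquad(J_*/L)^{d+2}\gtrsim\Lambda/(c\ell).$$
Suppose that $\Lambda$ exceeds a large constant.

- If $p<2d+4$, then $\ell=1$ and $\psi\le1$, so $J_*$ is admissible.
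- If $p=2d+4$, then $\psi=c\ell\lesssim\sqrt c$, so every $J\in[c^{1/p}J_*,J_*]$ is admissible. These scales give $\gtrsim\ell$ disjoint shells, and (18) does not depend on $J$.

In both cases $L^2\gtrsim\mathbb E\,m_2(R)\gtrsim\Lambda L^2$, which proves $\Lambda\lesssim1$. By Step 3, $\operatorname{Pow}(v)\asymp L^2\gtrsim(\kappa\psi)^{2/(d+2+\gamma)}$. Together with Steps 2 and 3, this proves (7). ∎

## Appendix E: Proof of Theorem III.6

We first restate (8). Expand $\log\mathbb Ee^{(z,y)}$ as a formal power series in the variables $z_i(t)$. Index its monomials of degree $k$, up to time shift, by
$$\mathsf e=\big((i_1,t_1),\dots,(i_k,t_k)\big),\qquad0=t_1\le\dots\le t_k,$$
with one index for each monomial. The coefficient $b_{\mathsf e}$ is the joint cumulant times the number of distinct orderings, divided by $k!$. Hence (8) is equivalent to
$$\sum_{\deg\mathsf e=k}\rho^{-t_k}|b_{\mathsf e}|\le K^k.\tag{19}$$

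Differentiating the one-dimensional identity (10) at $x=0$ gives real, rapidly decreasing numbers $h_j$ with
$$i\omega=\sum_{j\in\mathbb Z}h_je^{i\omega j}\quad(|\omega|\le1),\qquad\sum_jh_j=0.\tag{20}$$
Put $H=\sum_j|h_j|\langle j\rangle^4\ge1$, $\theta=(1-\rho)/(6q)$ and $L=3KH/\theta$.

Let $\|\omega\|_\infty\le1$. By (19), the cumulant series of the scalar $(\omega,y)/L$ has radius of convergence at least $L/K>1$. Its exponential, the moment series, converges in the same disk. Therefore
$$\Phi_{y/L}(\omega)=\exp\Big(\sum_{k\ge1}\ \sum_{\deg\mathsf e=k}\frac{b_{\mathsf e}}{L^k}\sum_{\tau\in\mathbb Z}\ \prod_{l=1}^ki\,\omega_{i_l}(\tau+t_l)\Big).$$
The terms with $k=1$ give the mean in (5). For $k\ge2$, substitute (20) into every factor. For $a=(\mathsf e,j_1,\dots,j_k)$, define
$$f_a(t)=\sum_{l=1}^kj_l\,\mathbf e_{i_l}\mathbf 1_{t=t_l},\qquad\lambda_a=\frac{b_{\mathsf e}}{L^k}\prod_lh_{j_l},\qquad s_a=\theta^k\rho^{t_k}\prod_l\langle j_l\rangle^{-4},$$
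where the $\mathbf e_i$ are the coordinate vectors. The constant and linear terms of $\Psi_{f_a}$ cancel on summing over $j_1,\dots,j_k$, because $k\ge2$ and $\sum_jh_j=0$. This gives the representation (5) for $y/L$. The pulses and scales do not depend on $y$.

By (19),
$$\sum_a\frac{|\lambda_a|}{s_a}\le\sum_{k\ge2}\Big(\frac{KH}{L\theta}\Big)^k=\frac16.$$
Also, $\|f_a\|^2\le\prod_l\langle j_l\rangle^2$ and $\sum_j\langle j\rangle^{-2}<3$. Summing over the gaps between consecutive times gives $\sum_{\deg\mathsf e=k}\rho^{t_k}\le(q/(1-\rho))^k$. Hence
$$\sum_as_a\|f_a\|^2\le\sum_{k\ge2}\Big(\frac{3\theta q}{1-\rho}\Big)^k=\frac12.$$
These two bounds imply $\sum_a|\lambda_a|\|f_a\|^2<\infty$, which justifies the rearrangement.

Since $|\mu|_1\le K/L$, condition (6) holds for every pair in the class with $s_0=4K/L$. Lemma III.1 shows that $v=Lw$ gives the required privacy. By (4),
$$\operatorname{Pow}(v)\le L^2(12q+\kappa/2)+16K^2\,\mathbb E|\zeta_0|^2,$$
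which is the claimed bound.

For the converse, the class contains the constant processes $0$ and $K\mathbf e_1$ and the i.i.d. process with law $\mathcal N(0,K^2\mathbf e_1\mathbf e_1^\top)$. Divide by $K$ and apply Step 2 of Appendix D to the identity system with $c=1$. ∎

## Appendix F: Proof of Corollary III.7

By Theorem III.6, it suffices to place all the outputs in one class $\mathcal C(K,\rho)$. We may assume $u_{\max}=1$.

*Filtering.* Cumulants are multilinear, and delaying $k$ time indices by $l_1,\dots,l_k\ge0$ increases their span by at most $l_1+\dots+l_k$. Hence $u\in\mathcal C(K,\rho)$ implies $y\in\mathcal C(\Gamma K,\rho)$. It remains to verify (19) for the inputs.

*Independent inputs.* For complex $|z|\le1/2$ we have $|\mathbb Ee^{z^\top u(0)}-1|\le\sqrt2-1$. The logarithm is therefore analytic and bounded by $1$ there. Cauchy's estimate bounds each coefficient of degree $k$ by $(2\sqrt m)^k$. Only monomials with $t_k=0$ occur, and there are at most $m^k$ of them.

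*Markov inputs.* Let the input be the function $f$ of the chain. Let $T$ be the transition operator and $\Pi$ the stationary expectation. Put $T_s=\Pi+s(T-\Pi)$ and $\operatorname{osc}g=\sup_{x,x'}|g(x)-g(x')|$. The total variation assumption gives $\operatorname{osc}(T_sg)\le|s|\rho_0\operatorname{osc}g$.

Fix $\rho_1\in(\rho_0,\rho)$ and define
$$Z(z,s)=\Pi\Big[e^{z_0^\top f}\,T_{s_1}e^{z_1^\top f}\cdots T_{s_l}e^{z_l^\top f}\Big],$$
where each operator acts on everything to its right. At $s=(1,\dots,1)$, this is the moment generating function of $u(0),\dots,u(l)$. Let $|s_t|\le1/\rho_1$, and let all entries of $z$ have modulus at most $r$.

Suppose that $\Pi g=1$ and $\operatorname{osc}g\le1$, so that $|g|\le2$. Then $\tilde g=e^{z_t^\top f}g$ is uniformly within $\eta=2(e^{\sqrt m\,r}-1)$ of $g$. Thus $T_{s_t}\tilde g=(\Pi\tilde g)\,g'$, where $|\Pi\tilde g-1|\le\eta$, $\Pi g'=1$ and
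$$\operatorname{osc}g'\le\frac{\rho_0}{\rho_1}\cdot\frac{1+2\eta}{1-\eta}.$$
Choose $r$ so small that this is at most $1$ and $\eta\le1/2$. By induction from the right, $Z$ is a product of $l+1$ analytic factors, each within $1/2$ of $1$. So $\log Z$ is analytic and $|\log Z|\le l+1$.

If some $s_t=0$, then $Z$ is a function of $z_0,\dots,z_{t-1}$ times a function of $z_t,\dots,z_l$. The coefficient in $\log Z$ of a monomial involving both $z_0$ and $z_l$ is therefore divisible by $s_1\cdots s_l$. Cauchy's estimate and the maximum principle give
$$|b_{\mathsf e}|\le(l+1)\,r^{-k}\rho_1^{\,l}\qquad\text{when }t_k=l.$$
If $l_1,\dots,l_{k-1}$ are the gaps between consecutive times, then $l+1\le\prod_j(l_j+1)$. Summing over the gaps and coordinates proves (19) with $K=mr^{-1}(1-\rho_1/\rho)^{-2}$. ∎
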